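# Reward-Agnostic Navigation Needs Both Signs: A Tight Square-Root Law for the Inherent Bellman Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-free exploration with linear value functions is possible under low inherent Bellman error $\mathcal I$, with a loss proportional to $\mathcal I$. Existing guarantees measure this error over a full ball of parameters. Batch and reward-aware algorithms only need it over a convex set that contains the value functions of interest. We show that the difference is essential. Suppose the error is measured over the nonnegative part of the ball, as is natural for nonnegative costs. Then every reward-free algorithm that uses subexponentially many episodes can be forced to lose order $\sqrt{\mathcal I/\nu}$, where $\nu$ is the explorability coefficient, whereas a learner who knows the reward loses order $\mathcal I$. Explorability is therefore necessary even for rewards with bounded parameters, and good explorability does not restore the linear dependence on $\mathcal I$. We also give an algorithm that attains $\sqrt{\mathcal I/\nu}$, so both exponents are exact.

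## 1 Introduction

In reward-free reinforcement learning, an agent explores a Markov decision process (MDP) and must then plan, without further data, for a reward revealed afterwards. We ask whether the representation conditions that suffice for a known reward also suffice for this task.

**Existing guarantees under low inherent Bellman error.** The inherent Bellman error $\mathcal I$ measures how far a function class is from being closed under Bellman backups (Munos and Szepesvári, 2008). With $d$ features and horizon $H$, a single reward can be optimized online to accuracy about $\sqrt dH\mathcal I$ (Zanette et al., 2020a).

Zanette et al. (2020b) treat the reward-free problem. Their algorithm, FRANCIS, uses $\widetilde O(d^3H^3/\epsilon^2)$ episodes and reaches any accuracy in the range $dH\mathcal I\lesssim\epsilon\lesssim\nu/\sqrt d$, where $\nu$ is an explorability coefficient. They show that $\nu$ matters when the reward parameters are unbounded, and leave the bounded case open.

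Chen et al. (2022) remove $\nu$ in the bounded case with a computationally inefficient method. In linear MDPs, hiding the reward does not change the dependence of the sample complexity on $d$ (Wagenmaker et al., 2022). Computational efficiency for a single reward has recently been obtained when $\mathcal I=0$ (Fan, 2026).

**Back to batch assumptions.** The motivation for FRANCIS was to explore under the assumptions of batch value iteration. Those assumptions can be placed on any convex parameter set. For nonnegative costs, for instance, one needs closure only on nonnegative cost-to-go functions.

FRANCIS asks for closure on the whole Euclidean ball, because it navigates with Gaussian pseudo-rewards of both signs. Similarly, Chen et al. (2022) require closure for differences of value functions. We study whether the guarantee survives without this extra requirement.

**Existing lower bounds.** Misspecification can be amplified by a factor $\sqrt d$ (Du et al., 2020; Lattimore et al., 2020), which still leaves a loss linear in the error. Exponential lower bounds for reward-free learning are known when only the optimal value function is assumed linear (Wang et al., 2020), and when the features are unknown (Chen et al., 2022).

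The closest result is by Golowich and Moitra (2024). They prove that $\sqrt{\mathcal I}$ is the right rate for *offline* learning against a policy covered by a given dataset, and contrast it with the linear rate of online algorithms, including FRANCIS. In our setting the learner chooses its own data adaptively.

**Contribution.** We make two contributions.

1. We replace the ball in the theorem of Zanette et al. (2020b) by its nonnegative part, and show that the best reward-free accuracy becomes $\sqrt{\mathcal I/\nu}$, up to factors polynomial in $d$ and $H$.
2. We determine how much of the ball is needed to dispense with explorability. For convex sets that contain a ball of radius $\kappa$ around the origin, the best accuracy is $\mathcal I/\kappa$, up to factors of the same kind.

To our knowledge, these are the first results that separate reward-free from reward-aware learning by their dependence on the inherent Bellman error.

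## 2 Preliminaries and Intuition

We consider MDPs with horizon $H$, starting distribution $\rho$, and finitely many actions in each state. We write $P_tV(s,a)=\mathbb E[V(s_{t+1})\mid s_t=s,a_t=a]$. The expected return of a policy $\pi$ is $V^\pi$, and $V^\star=\sup_\pi V^\pi$. Policies may be randomized and history dependent.

The notation $\widetilde O$ hides constants and polylogarithms of $dH/(\epsilon\delta)$, and of $1/\kappa$ where it appears. The condition $\epsilon\ge\widetilde\Omega(z)$ means that $\epsilon$ exceeds $z$ by a large enough factor of this kind. Throughout, $\epsilon,\delta\in(0,1)$.

**Linear approximators.** The learner knows features $\phi_t(s,a)\in\mathbb R^{d_t}$ with $d_t\le d$ and $\|\phi_t(s,a)\|_2\le1$. It also knows compact convex sets $\mathcal B_t$ that contain $0$ and lie in the unit ball. Our main example is
$$\mathcal B^+=\{\theta:\|\theta\|_2\le1,\ \theta\ge0\}.$$
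We set $V_\theta(s)=\max_a\phi_t(s,a)^\top\theta$. A reward is *admissible* if $r_t=\phi_t^\top\theta^r_t$ with $\theta^r_t\in\mathcal B_t/H$.

**Definition 1 (Inherent Bellman error).**
$$\mathcal I(\mathcal B)=\max_{t<H}\ \sup_{\theta'\in\mathcal B_{t+1}}\ \min_{\theta\in\mathcal B_t}\ \|\phi_t^\top\theta-P_tV_{\theta'}\|_\infty .$$

**Definition 2 (Explorability).** With $\bar\phi_{\pi,t}=\mathbb E_\pi\phi_t(s_t,a_t)$,
$$\nu_{\min}=\min_t\ \min_{\|\theta\|_2=1}\ \sup_\pi|\bar\phi_{\pi,t}^\top\theta|.$$

When each $\mathcal B_t$ is the unit ball, these are the definitions and the reward class of Theorem 1 of Zanette et al. (2020b).

**Reward-free learning.** A reward-free algorithm runs episodes of its choice without seeing rewards. It then receives an admissible reward and returns a policy. We place no limit on its computation.

**Hiding a decision from the Bellman error.** Think of $\theta\ge0$ as a vector of costs. Let a state offer the features $e_a$ for $a\in J\cup\{i\}$. Here $J$ is a fixed unknown set of *traps*, and the safe action $i$ is drawn afresh at each visit from the many indices outside $J$.

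One visit does not reveal which action is safe. Nevertheless, the expected minimum cost is at most the average of $\theta_i$ over $i\notin J$. The backup therefore contracts $\mathcal B^+$, which leaves room to double the features from one timestep to the next. A decision with large stakes can thus be preceded by exponentially small features. There is no such contraction for signed parameters: if $j\in J$, then $\theta=-e_j$ has minimum cost $-1$.

We hide a chain of these states behind a lock that the reward later opens. The first state of the chain also offers a way out at a small fixed price. This option makes the chain irrelevant for most $\theta$, and it produces the square root.

The use of a reward to single out an unexplored state follows Wang et al. (2020). Geometric scaling along the horizon appears, through a different mechanism, in Weisz et al. (2021).

## 3 Construction

Fix integers $L\ge20$ and $H\ge3L+3$. Put
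$$K=8L,\qquad N=9K,\qquad d=N+2,\qquad D=\lfloor H/3\rfloor\ge H/4.$$
There are two real parameters, subject to
$$2^{-L}\le\Lambda_0\le1,\qquad 2^{1-L}\le\sigma\le\frac1{6\sqrt N}.\tag{1}$$
Let $g=\Lambda_0^{-1/L}\in[1,2]$ and $\Lambda_k=g^k\Lambda_0$, so that $\Lambda_L=1$. Let $\alpha=3\sigma\sqrt N\le1/2$.

An MDP $M_{v,J}$ is indexed by a word $v\in\{0,1\}^D$ and by trap sets $J_0,\dots,J_L\subset[N]$ of size $K$. Its states, actions and features do not depend on $(v,J)$.

We describe each action by its *cost vector* $f=-\phi$, which will be nonnegative. We write $W_\theta(s)=-V_\theta(s)$ for the minimum of $f^\top\theta$ over the actions at $s$.

**The lock** occupies the first $D$ timesteps. The state is the binary word typed so far, initially empty. The two actions append $0$ or $1$ and have cost vectors $e_0,e_1\in\mathbb R^2$. A completed word within Hamming distance $D/4$ of $v$ leads to the state $\mathsf G^\star$. Every other word leads to $\mathsf G$.

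**The ladder** occupies the next $L+1$ timesteps, which we call levels $k=0,\dots,L$. Here $\mathbb R^d$ has standard basis $c,e_{\mathrm s},e_1,\dots,e_N$. Define
$$\bar e=\frac1N\sum_{a=1}^Ne_a,\qquad x=\bar e+\frac{e_{\mathrm s}}{\sqrt2},\qquad \mathcal F_k=\{0,\ c,\ x,\ \Lambda_ke_1,\dots,\Lambda_ke_N\}.$$
Note that $\|x\|_2\le1$. The states and actions are as follows.

| Level | State | Cost vectors of the actions |
|---|---|---|
| $0$ | $\mathsf G$ | $\sigma c$ (*avoid*), $\ x/2$ (*enter*) |
| $0$ | $\mathsf G^\star$ | $\sigma c$ (*avoid*), $\ x/2+\alpha\Lambda_0\bar e$ (*enter*), $\ (c+f)/2$ for $f\in\mathcal F_0$ (*probes*) |
| $k\ge1$ | $\mathsf Z$, $\mathsf C$, $\mathsf X$ | one action each: $0$, $c$, $x$ respectively |
| $k\ge1$ | $\mathsf O$ | all of $\mathcal F_k$ |
| $k\ge1$ | each $S\subset[N]$ of size $K+1$ | $\Lambda_ke_a$ for $a\in S$ |

Every cost vector at level $k$ has a unique representation
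$$f=p_c\,c+p_x\,x+\Lambda_k\sum_ap_ae_a .$$
The coefficients are nonnegative and sum to at most one, so $\|f\|_2\le1$. For $k<L$, this action leads to:

- $\mathsf C$ with probability $p_c$;
- $\mathsf X$ with probability $p_x/2$;
- $J_{k+1}\cup\{i\}$, with $i$ uniform on $[N]\setminus J_{k+1}$, with total probability $\sum_{a\in J_k}p_a$.

The remaining probability goes to $\mathsf O$ for *avoid* at $\mathsf G^\star$ and for the action $0$ at $\mathsf O$. In all other cases it goes to $\mathsf Z$. The probes and $\mathsf O$ serve only to make the MDP explorable.

At level $L$, an action $f$ leads to a state $\mathsf Y$ with probability $f^\top\theta^\circ$, and otherwise to $\mathsf Z$. The vector $\theta^\circ$ is defined by
$$c^\top\theta^\circ=x^\top\theta^\circ=\tfrac12,\qquad\theta^\circ_a=\frac{\mathbf 1\{a\in J_L\}}{2\sqrt K}.$$
Then $0\le\theta^\circ_{\mathrm s}\le1/\sqrt2$ and $\|\theta^\circ\|_2^2\le\frac14+\frac12+\frac14$. Hence $\theta^\circ\in\mathcal B^+$ and the probabilities are valid.

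**The tail** occupies the remaining $\tau H$ timesteps, where $\tau\ge1/3$. It has two absorbing states, $\mathsf Y$ and $\mathsf Z$, with scalar cost features $1$ and $0$.

**The reward** $r^v$ has parameter $e_{1-v_t}/H$ at timestep $t$ of the lock, $0$ in the ladder, and $1/H$ in the tail. It is admissible for $\mathcal B^+$. Each letter that differs from $v$ costs $1/H$, and reaching $\mathsf Y$ costs $\tau$.

## 4 Main Result

**Theorem 1 (Lower bound).** *Let $L\ge20$ and $H\ge3L+3$ be integers, let $d=72L+2$, and let*
$$2^{-L}\le\mathcal I\le\nu\le\frac1{8\sqrt d}.$$
*There is a family of finite MDPs with horizon $H$, at most $d+3$ actions, and a common feature map of dimension at most $d$. Each member satisfies $\mathcal I(\mathcal B^+)\le\mathcal I$ and $\nu_{\min}\ge\nu$.*

*For every reward-free algorithm that uses at most $\frac14e^{H/32}$ episodes, there are an MDP in the family and an admissible reward, both fixed before exploration, such that with probability at least $1/2$ the returned policy satisfies*
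$$V^\star-V^\pi\ \ge\ \frac1{168}\sqrt{\frac{\mathcal I}{d\,\nu}} .$$

The same dependence on $\mathcal I$ and $\nu$ can be achieved with as many episodes as FRANCIS uses.

**Theorem 2 (Upper bound).** *Suppose that each $\mathcal B_t$ contains an axis-parallel cube of side $\ell$, that $\mathcal I(\mathcal B)\le\mathcal I$, and that $\nu_{\min}\ge\nu>0$. Let*
$$\epsilon\ge\widetilde\Omega\Big(H\sqrt{d\,\mathcal I/(\ell\nu)}\Big).$$
*There is a reward-free algorithm that uses $\widetilde O(d^3H^3/\epsilon^2)$ episodes and, with probability at least $1-\delta$, returns an $\epsilon$-optimal policy for every admissible reward. For $\mathcal B^+$ one may take $\ell=1/\sqrt d$.*

A neighborhood of the origin can replace explorability, at a price inversely proportional to its radius.

**Theorem 3 (Sets that contain a small ball).**

*(a) Suppose that each $\mathcal B_t$ contains $\{\|\theta\|_2\le\kappa\}$ and that $\mathcal I(\mathcal B)\le\mathcal I$. For $\epsilon\ge\widetilde\Omega(\sqrt dH^2\mathcal I/\kappa)$, the guarantee of Theorem 2 can be obtained with $\widetilde O(d^3H^5/(\kappa\epsilon)^2)$ episodes and no explorability.*

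*(b) Let $L,H,d$ be as in Theorem 1, and let $2^{-L}\le\mathcal I\le\kappa\le1/(24\sqrt d)$. There are such sets, and a family of MDPs with $\mathcal I(\mathcal B)\le\mathcal I$, for which the lower bound of Theorem 1 holds with loss $\mathcal I/(576\,\kappa\sqrt d)$.*

For comparison, we record the reward-aware rate. It is essentially known (Jiang et al., 2017; Zanette et al., 2020a), and we include a proof for our normalization.

**Proposition 1 (Known reward).** *If $\mathcal I(\mathcal B)\le\mathcal I$ and an admissible reward is given before exploration, any accuracy $\epsilon\ge\widetilde\Omega(\sqrt dH\mathcal I)$ is attainable with probability at least $1-\delta$ in $\widetilde O(d^3H^3/\epsilon^2)$ episodes.*

| | Parameter set | Reward-free? | Attainable loss | Lower bound proved here |
|---|---|---|---|---|
| FRANCIS | ball, with $\epsilon\lesssim\nu/\sqrt d$ | Yes | $dH\mathcal I$ | |
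| Proposition 1 | convex | No | $\sqrt dH\mathcal I$ | |
| Theorems 1, 2 | $\mathcal B^+$ | Yes | $d^{3/4}H\sqrt{\mathcal I/\nu}$ | $d^{-1/2}\sqrt{\mathcal I/\nu}$ |
| Theorem 3 | convex, contains a $\kappa$-ball | Yes | $\sqrt dH^2\mathcal I/\kappa$ | $d^{-1/2}\mathcal I/\kappa$ |

*Table 1. Loss caused by the inherent Bellman error, without constants and logarithms.*

**How tight are the bounds?** Let $\mathcal I\to0$, and take $L=\lceil\log_2(1/\mathcal I)\rceil$ and $H=L^2$. The lower bounds then apply to all algorithms that use $\mathrm{poly}(1/\mathcal I)$ episodes. They match the upper bounds up to factors polylogarithmic in $1/\mathcal I$.

**Is explorability needed?** On the full ball it is not (Chen et al., 2022). On $\mathcal B^+$ it is. Take $\nu=\mathcal I=2^{-L}$ and $H=3L+3$. The Bellman error is then exponentially small in $H$, yet accuracy of order $1/\sqrt H$ requires exponentially many episodes. The reward parameters have norm at most $1/H$ and are given to the planner exactly.

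**Is explorability enough?** It does not recover the linear rate. At $\nu=1/(8\sqrt d)$, the loss in Theorem 1 is still of order $\sqrt{\mathcal I}/d^{1/4}$. So neither FRANCIS nor any other algorithm can reach accuracy $\mathrm{poly}(d,H)\,\mathcal I$ on $\mathcal B^+$ with polynomially many episodes.

## 5 Technical Analysis

This section proves Theorem 1. The other results are proved in the appendix.

### 5.1 The inherent Bellman error

**Lemma 1.** *Every $M_{v,J}$ satisfies $\mathcal I(\mathcal B^+)\le2\alpha\sigma\Lambda_0$.*

*Proof.* Given a parameter $\theta'\in\mathcal B^+$ for the next timestep, we find $\theta\in\mathcal B^+$ such that $f^\top\theta$ approximates $\mathbb E\,W_{\theta'}(s')$ for every action $f$ at every state, reachable or not. The approximation will be exact except at timestep $D$.

*Tail and level $L$.* Here $\theta'$ is a scalar. Take $\theta=\theta'$ in the tail and $\theta=\theta'\theta^\circ$ at level $L$.

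*Levels $k<L$.* Let
$$m=\mathbb E_i\min_{a\in J_{k+1}\cup\{i\}}\theta'_a ,$$
with $i$ uniform outside $J_{k+1}$. Since $\theta'\ge0$, we have $W_{\theta'}(\mathsf Z)=W_{\theta'}(\mathsf O)=0$. Therefore
$$\mathbb E\,W_{\theta'}(s')=p_c\,c^\top\theta'+\frac{p_x}2\,x^\top\theta'+g\Lambda_k\,m\sum_{a\in J_k}p_a .$$
This equals $f^\top\theta$ for the vector $\theta$ defined by
$$c^\top\theta=c^\top\theta',\qquad x^\top\theta=\tfrac12x^\top\theta',\qquad\theta_a=g\,m\,\mathbf 1\{a\in J_k\}.\tag{2}$$

We check that $\theta\in\mathcal B^+$. We have $0\le m\le\frac1{8K}\sum_{i\notin J_{k+1}}\theta'_i$, which gives
$$m\le\tfrac98\,\bar e^\top\theta'\le\tfrac98\,x^\top\theta'\qquad\text{and}\qquad m^2\le\frac1{8K}\sum_a(\theta'_a)^2 .$$
The first bound implies $\bar e^\top\theta=gm/9\le x^\top\theta'/4$. Hence
$$\theta_{\mathrm s}=\sqrt2\,(x^\top\theta-\bar e^\top\theta)\in\big[0,\ x^\top\theta'/\sqrt2\big],$$
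so $\theta\ge0$. The second bound and $\|x\|_2\le1$ imply
$$\sum_a\theta_a^2=Kg^2m^2\le\frac12\sum_a(\theta'_a)^2,\qquad\theta_{\mathrm s}^2\le\frac12\Big((\theta'_{\mathrm s})^2+\sum_a(\theta'_a)^2\Big).$$
The $c$ coordinate is unchanged, so $\|\theta\|_2\le\|\theta'\|_2$.

*Timesteps $t<D$.* Take $\theta=(w,w)$ with $w=\min(\theta'_0,\theta'_1)$. Again $\|\theta\|_2\le\|\theta'\|_2$.

*Timestep $D$.* Take $\theta=(w,w)$ with $w=W_{\theta'}(\mathsf G)\in[0,\sigma]$. The residual is at most $|W_{\theta'}(\mathsf G^\star)-W_{\theta'}(\mathsf G)|$. No probe is cheaper than *avoid*, so
$$W_{\theta'}(\mathsf G)=\min\{\sigma c^\top\theta',\ \tfrac12x^\top\theta'\},\qquad W_{\theta'}(\mathsf G^\star)=\min\{\sigma c^\top\theta',\ \tfrac12x^\top\theta'+\alpha\Lambda_0\bar e^\top\theta'\}.$$
These agree if $x^\top\theta'\ge2\sigma$. Otherwise they differ by at most $\alpha\Lambda_0\bar e^\top\theta'\le\alpha\Lambda_0x^\top\theta'\le2\alpha\sigma\Lambda_0$. ∎

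### 5.2 Explorability

Define
$$U=\{\theta\in\mathbb R^d:\ |c^\top\theta|\le1,\ |x^\top\theta|\le1,\ |\theta_a|\le1\text{ for all }a\in[N]\}.$$
This set contains the unit ball. Each $\theta\in U$ has $|\theta_{\mathrm s}|\le2\sqrt2$, so
$$\|\theta\|_2\le\sqrt{N+9}\le2\sqrt N\qquad\text{on }U.\tag{3}$$

**Lemma 2.** *Every $M_{v,J}$ satisfies $\nu_{\min}\ge\Lambda_0/(8\sqrt N)$.*

*Proof.* In the lock, both basis vectors can be played, so the coefficient there is at least $1/\sqrt2$. Typing $v$ and playing the probe $c$ reaches $\mathsf Y$ with probability $1/2$, so in the tail it is at least $1/2$.

Now fix a level $k$ and $f\in\mathcal F_k$. There are two policies whose expected cost vectors at level $k$ differ by $\lambda f$ with $\lambda\ge1/2$:

- For $k=0$, type $v$ and play either $(c+f)/2$ or $c/2$.
- For $k\ge1$, type $v$ and play *avoid*, which reaches $\mathsf O$ with probability $1-\sigma$. Stay there until level $k$, and then play either $f$ or $0$.

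Thus $\sup_\pi|\bar\phi_\pi^\top\theta|\ge\frac14\max_{f\in\mathcal F_k}|f^\top\theta|$ at level $k$. For a unit vector $\theta$, this is at least $\Lambda_k/(8\sqrt N)$ by (3). ∎

### 5.3 Planning without having seen the ladder

**Lemma 3.** *Fix $v$ and a policy $\pi$. Draw $J_0,\dots,J_L$ independently and uniformly. With probability at least $3/4$, the policy satisfies $V^\star-V^\pi\ge\sigma/24$ in $M_{v,J}$ with reward $r^v$.*

*Proof.* An informed policy types $v$, plays *enter*, and takes the safe action if it arrives at a subset state. It can reach $\mathsf Y$ only through $\mathsf X$. Its expected cost is
$$\tfrac14\cdot2^{-(L-1)}\cdot\tfrac12\cdot\tau=2^{-L}\tau/4\le\sigma\tau/8,$$
where the last step uses (1).

For the policy $\pi$, condition on the event that it plays *enter* at $\mathsf G^\star$ and moves to a subset state. Let $u(J)$ be the conditional probability that it then plays a trap at every level $1,\dots,L$. Set $u=1$ if the event is impossible. Neither the probability of the event nor the conditional law of the history through level $0$ depends on $J$.

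When $J$ is random, $J_k$ is independent of the history before level $k$. Given that history and the state $S=J_k\cup\{i\}$, the safe index $i$ is uniform on $S$. Consequently,
$$\mathbb E_J\,u(J)=\Big(\frac K{K+1}\Big)^L\ge1-\frac LK=\frac78 .$$
By Markov's inequality applied to $1-u$, we have $u(J)\ge1/2$ with probability at least $3/4$.

For such $J$, we bound the conditional expected cost of $\pi$ in three exhaustive cases.

- It misses $\mathsf G^\star$. The lock then costs more than $D/(4H)\ge1/16\ge\sigma\tau/2$.
- It plays *avoid* or a probe at $\mathsf G^\star$. It then reaches $\mathsf C$ with probability at least $\sigma$, and pays at least $\sigma\tau/2$.
- It plays *enter* at $\mathsf G^\star$. It then moves to a subset state with probability $\alpha K/N=\sigma\sqrt K$. A trap at level $L$ leads to $\mathsf Y$ with probability $1/(2\sqrt K)$. The cost is therefore at least $u(J)\,\sigma\tau/2\ge\sigma\tau/4$.

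Hence $V^\star-V^\pi\ge\sigma\tau/4-\sigma\tau/8\ge\sigma/24$. ∎

### 5.4 The exploration phase

**Lemma 4.** *For every reward-free algorithm that uses at most $\frac14e^{H/32}$ episodes, there is a pair $(v,J)$ for which it loses at least $\sigma/24$ on $(M_{v,J},r^v)$ with probability at least $1/2$.*

*Proof.* Draw $v$ and $J$ independently and uniformly. Let $M_\varnothing$ be the MDP in which every word leads to $\mathsf G$. Only $\mathsf C,\mathsf X,\mathsf Z,\mathsf Y$ are reachable from $\mathsf G$. The transitions out of $\mathsf G$ and these states do not depend on $(v,J)$.

Couple the runs of the algorithm on $M_\varnothing$ and on $M_{v,J}$ so that they agree until a word within distance $D/4$ of $v$ is typed. The words typed in $M_\varnothing$ are independent of $v$. By Hoeffding's inequality, each is that close to $v$ with probability at most $e^{-D/8}\le e^{-H/32}$. The runs therefore differ with probability at most $1/4$.

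The policy computed from $r^v$ and the run on $M_\varnothing$ is independent of $J$. By Lemma 3, it loses at least $\sigma/24$ in $M_{v,J}$ with probability at least $3/4$. So the actual run loses that much with probability at least $1/2$, on average over $(v,J)$, and hence for some fixed pair. ∎

*Proof of Theorem 1.* Choose
$$\Lambda_0=8\sqrt N\,\nu,\qquad\sigma=\frac1{7\sqrt N}\sqrt{\mathcal I/\nu}.$$
The bounds on $\Lambda_0$ and the upper bound on $\sigma$ in (1) follow from the hypotheses. The lower bound on $\sigma$ holds because $\sigma\ge2^{-L/2}/(7\sqrt{72L})\ge2^{1-L}$ for $L\ge20$.

Lemma 1 gives $\mathcal I(\mathcal B^+)\le48N\sigma^2\nu\le\mathcal I$. Lemma 2 gives $\nu_{\min}\ge\nu$. Lemma 4 gives a loss of $\sigma/24\ge\frac1{168}\sqrt{\mathcal I/(d\nu)}$. ∎

## 6 Discussion

The guarantee of FRANCIS depends on closure for value functions that no reward of interest may ever produce. For the nonnegative part of the ball, Theorems 1 and 2 give the exact price in $\mathcal I$ and $\nu$ of dropping this requirement. They make no negative claim about the full ball.

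Two variants of the example are immediate.

First, the constraint can be placed on the functions instead of the parameters. Include $\mathsf O$ at every level, and give it one more action, with cost vector $\mathcal I e_{\mathrm s}$, that leads to $\mathsf Z$. Its residual is at most $\mathcal I$ and the proofs are otherwise unchanged. Then $\mathcal B^+$ consists of exactly those parameters in the unit ball whose cost function is nonnegative everywhere.

Second, closure can be made exact. Enlarge the class at timestep $t$ by all functions of sup norm at most $(H-t)\mathcal I$. The backup is nonexpansive in sup norm, so the enlarged classes are exactly closed under it. They are convex and lie within $H\mathcal I$ of a $d$-dimensional space, and the lower bound still applies.

The polynomial factors in $d$ and $H$ remain open. Our upper bounds are also only statistical, and we do not know whether the accuracy of Theorem 2 can be reached in polynomial time.

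## 7 Broader Impact

The results are mathematical, and we foresee no direct societal effects.

## A Support Lemmas

Fix a reward $r$ and a sequence $\theta=(\theta_1,\dots,\theta_H)$, with $V_{\theta_{H+1}}=0$. Define the residual and the action gap by
$$b^\theta_t=\phi_t^\top\theta_t-r_t-P_tV_{\theta_{t+1}},\qquad A^\theta_t=V_{\theta_t}-\phi_t^\top\theta_t\ge0 .$$
Telescoping along a trajectory gives, for every policy $\pi$,
$$\mathbb E_\rho V_{\theta_1}-V^\pi=\sum_{t=1}^H\mathbb E_\pi\big[b^\theta_t+A^\theta_t\big].\tag{4}$$

**Lemma 5 (Approximate solution).** *Suppose $\mathcal I(\mathcal B)\le\mathcal I$. For each admissible reward there are $\theta^\star_t\in\mathcal B_t$ with $\|b_t^{\theta^\star}\|_\infty\le\mathcal I$ for all $t$. In particular, $V^\star\le\mathbb E_\rho V_{\theta_1^\star}+H\mathcal I$.*

*Proof.* We construct $\theta_t^\star\in\frac{H-t+1}H\mathcal B_t$ backwards, starting from $\theta_H^\star=\theta_H^r$. Write $\theta^\star_{t+1}=\lambda\theta'$ with $\lambda=(H-t)/H$ and $\theta'\in\mathcal B_{t+1}$. Choose $\theta\in\mathcal B_t$ with $\|\phi_t^\top\theta-P_tV_{\theta'}\|_\infty\le\mathcal I$, and set $\theta_t^\star=\theta_t^r+\lambda\theta$.

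Convexity gives the membership, and $V_{\lambda\theta'}=\lambda V_{\theta'}$ gives the residual bound. The last claim follows from (4). ∎

The next lemma is the usual determinant argument (Abbasi-Yadkori et al., 2011; Russo and Van Roy, 2013), stated for an arbitrary norm. For $\beta\in(0,1]$, let $n(\beta)$ be the least positive integer $n$ with $2^n>(1+16n/\beta^2)^d$. Then $n(\beta)=O(d\log(2d/\beta))$.

**Lemma 6 (Potential).** *Let $n=n(\beta)$. In a normed space of dimension at most $d$, there are no vectors $y_1,\dots,y_n$ of norm at most $1$ and linear functionals $w_1,\dots,w_n$ of norm at most $4$ such that, for all $k$,*
$$|w_k(y_i)|\le\beta\ \text{ for }i<k,\qquad|w_k(y_k)|\ge\beta\sqrt n .$$

*Proof.* Suppose they exist. By John's theorem, there are coordinates in which $\|y_i\|_2\le1$ and $\|w_k\|_2\le4\sqrt d$. Pad the vectors with zeros to dimension $d$, and let
$$\Sigma_k=\frac{\beta^2}{16d}I+\sum_{i<k}y_iy_i^\top.$$
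Then $w_k^\top\Sigma_kw_k\le n\beta^2$, so Cauchy–Schwarz gives $y_k^\top\Sigma_k^{-1}y_k\ge1$. The determinant therefore at least doubles at each step. The trace bound gives $\det\Sigma_{n+1}/\det\Sigma_1\le(1+16n/\beta^2)^d<2^n$, a contradiction. ∎

## B Proof of Theorem 2

We smooth the greedy policies without leaving $\mathcal B_t$, and then learn the expected features of all the smoothed policies. That perturbed greedy policies have approximately linear backups is an idea of Golowich and Moitra (2024). We need a version whose perturbations stay inside the convex set.

### B.1 Smoothed policies

Let $\omega=\epsilon/(12H)$. Let $\Theta_t\subset\mathcal B_t$ be a Euclidean $\omega$-net of size at most $(3/\omega)^d$.

The *rule* $\theta\in\Theta_t$ draws $\zeta$ uniformly from the cube in $\mathcal B_t$ and acts greedily for $(1-\omega)\theta+\omega\zeta\in\mathcal B_t$. Let $\psi_{t,\theta}(s)$ be the expected feature that it plays at $s$. Let $\Pi=\Theta_1\times\dots\times\Theta_H$ be the resulting class of policies.

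For an admissible reward, choose each rule within $\omega$ of $\theta_t^\star$. The sampled parameter is then within $3\omega$ of $\theta_t^\star$, so the chosen action has $A_t^{\theta^\star}\le6\omega$. By (4) and Lemma 5,
$$\max_{\pi\in\Pi}V^\pi\ge V^\star-2H\mathcal I-\epsilon/2.\tag{5}$$

Let $\|\cdot\|_{(t)}$ be the norm whose unit ball is the closed convex hull of $\{\pm\phi_t(s,a)\}$. By explorability, the support function of this hull is at least $\nu$ in every unit direction. Therefore
$$\|y\|_2\le\|y\|_{(t)}\le\|y\|_2/\nu.\tag{6}$$
We add a timestep $0$ with one state-action pair, scalar feature $1$, and transition $\rho$.

**Lemma 7 (Approximately linear dynamics).** *Let $\xi=2\sqrt d\,\mathcal I/(\omega\ell\nu)$. For $0\le t<H$ and $\theta\in\Theta_{t+1}$, there is a matrix $M_{t,\theta}$ such that, for all $(s,a)$,*
$$\|P_t\psi_{t+1,\theta}(s,a)-M_{t,\theta}\,\phi_t(s,a)\|_{(t+1)}\le\xi .$$
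*Its operator norm from $\|\cdot\|_{(t)}$ to $\|\cdot\|_{(t+1)}$ is at most $1+\xi$.*

*Proof.* For $t=0$, take $M_{0,\theta}=\mathbb E_\rho\psi_{1,\theta}$. Now let $t\ge1$.

The function $\zeta\mapsto V_{(1-\omega)\theta+\omega\zeta}(s')$ is convex and Lipschitz. Almost everywhere, its gradient is $\omega$ times the feature of the greedy action. Integrating along coordinate $i$ gives
$$[\psi_{t+1,\theta}(s')]_i=\frac1{\omega\ell}\Big(\mathbb E\,V_{(1-\omega)\theta+\omega\zeta^+}(s')-\mathbb E\,V_{(1-\omega)\theta+\omega\zeta^-}(s')\Big),$$
where $\zeta^\pm$ are uniform on the upper and lower facets of the cube in direction $i$.

All parameters in this display lie in $\mathcal B_{t+1}$. The functions within $\mathcal I$ of $\{\phi_t^\top\theta'':\theta''\in\mathcal B_t\}$ form a closed convex set. So $P_t$ maps each of the two expectations to within $\mathcal I$ of a linear function of $\phi_t$.

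This defines row $i$ of $M_{t,\theta}$, with error at most $2\mathcal I/(\omega\ell)$. Combining the rows and using (6) proves the first claim. It also gives $\|M_{t,\theta}\phi_t(s,a)\|_{(t+1)}\le1+\xi$ for all $(s,a)$, which proves the second. ∎

### B.2 Learning the expected features

For a tolerance $\eta>0$, put
$$\beta=12\eta,\qquad n=n(\beta),\qquad\Delta=12H\beta\sqrt n .$$
Choose $\eta$ of order $\epsilon/(H\sqrt d)$, up to logarithms, so that $\Delta\le\epsilon/10$. In particular $\eta\le1/H$. The hypothesis on $\epsilon$ ensures that $\xi\le\eta$. Note also that $\mathcal I\le\xi$.

A *model* is a family of matrices $\widehat M_{t,\theta}$ of operator norm at most $1+1/H$. The family $M$ of Lemma 7 is a model. For $\pi=(\theta_1,\dots,\theta_H)$, a model predicts
$$\widehat\phi_{\pi,0}=1,\qquad\widehat\phi_{\pi,t+1}=\widehat M_{t,\theta_{t+1}}\widehat\phi_{\pi,t}.$$
Products of these matrices have norm at most $3$. Telescoping and Lemma 7 give
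$$\|\widehat\phi_{\pi,p}-\bar\phi_{\pi,p}\|_{(p)}\le3\sum_{t<p}\Big(\|(\widehat M_{t,\theta_{t+1}}-M_{t,\theta_{t+1}})\bar\phi_{\pi,t}\|_{(t+1)}+\xi\Big).\tag{7}$$

To *run* $\pi$ means to collect $\widetilde O(d/\eta^2)$ fresh episodes with it. We record the empirical means $y_{\pi,t}$ of $\phi_t(s_t,a_t)$ and $z_{\pi,t,\theta}$ of $\psi_{t+1,\theta}(s_{t+1})$, for all $t$ and $\theta$.

Apply Hoeffding's inequality on a $\frac12$-net of each dual unit ball, which has size at most $5^d$, and take a union bound. With probability at least $1-\delta$, all these means are within $\eta$ of their expectations, in the respective norms, during the first $Hn$ runs. We work on this event.

A model is *consistent* if $\|\widehat M_{t,\theta}y_{\pi,t}-z_{\pi,t,\theta}\|_{(t+1)}\le4\eta$ for every policy $\pi$ run so far and all $t,\theta$. The model $M$ is consistent, because its error is at most $2\eta+\xi+\eta$. Hence every consistent model satisfies, for every policy already run,
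$$\|(\widehat M_{t,\theta}-M_{t,\theta})\bar\phi_{\pi,t}\|_{(t+1)}\le8\eta+4\eta=\beta.\tag{8}$$

**Exploration.** While two consistent models make predictions more than $\Delta$ apart for some $\pi\in\Pi$ at some timestep, run that policy. Stop after $Hn$ runs in any case.

**Planning.** Given a reward, take any consistent model and return a policy $\pi\in\Pi$ that maximizes $\sum_t\widehat\phi_{\pi,t}^\top\theta_t^r$.

### B.3 Analysis

Whenever a policy $\pi$ is selected, one of the two models mispredicts it by more than $\Delta/2$. By (7), some $t\in\{0,\dots,H-1\}$ then satisfies
$$\|(\widehat M_{t,\theta_{t+1}}-M_{t,\theta_{t+1}})\bar\phi_{\pi,t}\|_{(t+1)}>2\beta\sqrt n-\xi\ge\beta\sqrt n .$$
Charge the run to this $t$.

Compose the matrix difference with a unit functional that attains the norm above. The result is a functional of norm at most $4$. It is at least $\beta\sqrt n$ on $\bar\phi_{\pi,t}$, and by (8) it is at most $\beta$ in absolute value on the expected features of all earlier policies. Lemma 6 shows that each $t$ is charged fewer than $n$ times.

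So exploration ends because the consistent models agree. The number of episodes is at most
$$Hn\cdot\widetilde O(d/\eta^2)=\widetilde O(d^3H^3/\epsilon^2).$$

At that point, every consistent model predicts within $\Delta$ of $M$. By (7), $M$ predicts within $3H\xi\le\Delta$ of the truth. Since $\|\theta_t^r\|_2\le1/H$, inequality (6) shows that the value of every $\pi\in\Pi$ is estimated within $2\Delta$, for all admissible rewards at once. By (5), the loss is at most
$$4\Delta+2H\mathcal I+\epsilon/2\le5\Delta+\epsilon/2\le\epsilon .\qquad\blacksquare$$

## C Proofs of Proposition 1 and Theorem 3

The upper bounds in this section adapt the elimination method of Jiang et al. (2017), and its use with zero reward by Chen et al. (2022).

### C.1 Optimistic elimination

Fix an admissible reward and $\eta\in[\mathcal I,1/5]$ with $\eta>0$. In this section,
$$\beta=5\eta,\qquad n=n(\beta),\qquad\Delta=2H\beta\sqrt n .$$

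A run again consists of $\widetilde O(d/\eta^2)$ episodes. The sampled residual $\phi_t^\top(\theta_t-\theta_t^r)-V_{\theta_{t+1}}(s_{t+1})$ is bounded by $3$ and is $1$-Lipschitz in each of its three parameters. By Hoeffding's inequality and a net, with probability at least $1-\delta$, its empirical means in the first $Hn$ runs are $\eta$-accurate uniformly over parameters in the unit ball. We include in this event that one extra batch estimates all $\mathbb E_\rho V_{\theta_1}$ within $\eta$.

Call a sequence $\theta\in\prod_t\mathcal B_t$ *consistent* if all its empirical mean residuals, for all policies $\mu$ run so far, are at most $3\eta$ in absolute value. Thus
$$\max_{\mu,t}|\mathbb E_\mu b_t^\theta|\le2\eta\ \Longrightarrow\ \theta\text{ is consistent}\ \Longrightarrow\ \max_{\mu,t}|\mathbb E_\mu b_t^\theta|\le4\eta .$$
In particular, $\theta^\star$ is always consistent.

For a consistent $\theta$, let $w_t=\theta_t-\theta_t^r-\theta'_t$, where $\theta'_t\in\mathcal B_t$ approximates $P_tV_{\theta_{t+1}}$ within $\mathcal I$. Then, for all policies $\mu$ run so far,
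$$\|w_t\|_2\le3,\qquad\|\phi_t^\top w_t-b_t^\theta\|_\infty\le\mathcal I,\qquad|\bar\phi_{\mu,t}^\top w_t|\le\beta.\tag{9}$$

The procedure repeatedly selects the consistent $\theta$ with the largest estimated initial value and runs its greedy policy $\pi$. It stops when the empirical mean residual of $\theta$ in this new run is at most $\beta\sqrt n+2\eta$ at every timestep, or after $Hn$ runs.

If this test fails, then $\bar\phi_{\pi,t}^\top w_t>\beta\sqrt n$ for some $t$. By (9) and Lemma 6, this happens fewer than $n$ times for each $t$. So the test succeeds within $Hn$ runs.

At that point, (4) gives $\mathbb E_\rho V_{\theta_1}\le V^\pi+H(\beta\sqrt n+3\eta)$. By the optimistic choice of $\theta$, every consistent sequence $\widetilde\theta$ satisfies
$$\mathbb E_\rho V_{\widetilde\theta_1}\le\mathbb E_\rho V_{\theta_1}+2\eta\le V^\pi+\Delta.\tag{10}$$

*Proof of Proposition 1.* Apply (10) to $\theta^\star$. By Lemma 5, $V^\star-V^\pi\le\Delta+H\mathcal I=\widetilde O(\sqrt dH\eta)$. Take $\eta$ of order $\epsilon/(\sqrt dH)$, up to logarithms. ∎

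### C.2 Proof of Theorem 3(a)

Explore by running the procedure with reward zero, so that $V^\pi=0$ in (10).

Let $u\in\mathcal B_p$ satisfy $|\bar\phi_{\mu,p}^\top u|\le2\eta$ for every policy $\mu$ that was run. Form the sequence that is $0$ after timestep $p$, equals $u$ at $p$, and consists of successive approximate backups before $p$. It is consistent for the zero reward. By (4) and (10),
$$\bar\phi_{\pi,p}^\top u\le\Delta+H\mathcal I\qquad\text{for every policy }\pi.\tag{11}$$

Given an admissible reward, choose any $\theta$ that is consistent for that reward on the same data, and return its greedy policy $\widehat\pi$. By (9), both vectors $u=\pm\kappa w_t/3$ lie in $\mathcal B_t$ and meet the condition for (11). Hence, for all $\pi$ and $t$,
$$|\mathbb E_\pi b_t^\theta|\le3(\Delta+H\mathcal I)/\kappa+\mathcal I .$$
Applying (4) to $\widehat\pi$ and to any competing policy gives
$$V^\star-V^{\widehat\pi}\le2H\big(3(\Delta+H\mathcal I)/\kappa+\mathcal I\big)=\widetilde O(\sqrt dH^2\eta/\kappa).$$
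Take $\eta$ of order $\kappa\epsilon/(\sqrt dH^2)$, up to logarithms. ∎

### C.3 Proof of Theorem 3(b)

Use the construction of Section 3 without the probes and without $\mathsf O$, sending the probability assigned to $\mathsf O$ to $\mathsf Z$. Set
$$\Lambda_0=4\sqrt N\kappa,\qquad\sigma=\frac{\mathcal I}{12\kappa\sqrt N},\qquad\kappa_k=\frac{2\kappa}{\Lambda_k}\in\Big[2\kappa,\frac1{2\sqrt N}\Big].$$
The hypotheses imply (1). Define the parameter sets to be

- $\frac12(\mathcal B^++\kappa_0[-1,1]^2)$ in the lock;
- $\frac12(\mathcal B^++\kappa_kU)$ at level $k$;
- $\frac12(\mathcal B^++\kappa_L[-1,1])$ in the tail.

These sets are compact and convex, and do not depend on $(v,J)$. They contain the ball of radius $\kappa$, and by (3) they lie in the unit ball.

Without $\mathsf O$, the backup formulas in Lemma 1 are exact for parameters of any sign, except at timestep $D$. They are positively homogeneous and preserve $\mathcal B^+$.

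Measure distances in the norms whose unit balls are $[-1,1]^2$, $U$ and $[-1,1]$. The map (2) is $g$-Lipschitz, and $g\kappa_{k+1}=\kappa_k$. All the other backup maps are $1$-Lipschitz. So each backup map sends the next parameter set into the current one.

The only residual is at timestep $D$, and for $\|\theta'\|_2\le1$ it is at most
$$\alpha\Lambda_0|\bar e^\top\theta'|\le\alpha\Lambda_0/\sqrt N=12\sigma\sqrt N\kappa=\mathcal I .$$

Finally, $r^v/2$ is admissible, and the proofs of Lemmas 3 and 4 apply unchanged to the reduced MDPs. The loss is at least $\sigma/48\ge\mathcal I/(576\,\kappa\sqrt d)$. ∎
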